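# Oracle Communication Complexity of Federated Reinforcement Learning in Interfering V2X Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PASM algorithm of Xu, Zhou, and Li trains one policy for $K$ vehicular links and contacts every link in every iteration. In ordinary federated learning, client sampling saves a factor $\sqrt K$ of such messages. We determine how much of this saving survives when the links interfere. Let $l$ be the smoothness constant of the potential, $l_c$ that of its non-separable part, and $\Delta$ the initial gap. For small $\varepsilon$, finding an $\varepsilon$-stationary shared policy takes $\Theta(\sqrt K\,l\Delta/\varepsilon^2)$ uploads and $\Theta((\sqrt K\,l+Kl_c)\Delta/\varepsilon^2)$ downloads, where a broadcast counts once per receiver. These are worst-case, high-dimensional bounds for black-box policies with a known weight penalty. They cover randomized methods with messages of unlimited length, polynomially many policy evaluations, and a dimension-independent amount of free signaling. When $l_c=l$, PASM is therefore order-optimal in downloads, while its uploads can be reduced by a factor of order $\sqrt K$ and no more. The main lower bound uses a packet-delivery network in which aggregate interference decodes a secret shared among the links.

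## I. Introduction

Vehicle-to-everything (V2X) networks let vehicle-to-vehicle (V2V) links reuse the spectrum of vehicle-to-infrastructure (V2I) links. Xu, Zhou, and Li [1] allocate this spectrum by federated reinforcement learning (FRL). They maximize a potential $\phi(\theta_1,\ldots,\theta_K)$ subject to $\theta_1=\cdots=\theta_K$. Their algorithm, PASM, is an inexact alternating direction method of multipliers (ADMM), and its convergence theorem states that the summed policy gradient tends to zero.

Each iteration of PASM involves all $K$ agents, although inexact ADMM for federated learning (FL) admits partial participation [2]. It is natural to ask whether PASM can be improved in the same way. The difficulty is that $\phi$ is not a sum of local objectives. A vehicle that misses a model update keeps transmitting with its old policy, and its interference changes the gradients of the other vehicles. We show that this effect can cancel the entire downlink gain of client sampling.

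### A. Related works

For a sum of $K$ functions that are each $l$-smooth, recursive gradient estimators [3]–[5] find an $\varepsilon$-stationary point with $O(K+\sqrt K\,l\Delta/\varepsilon^2)$ gradient calls, and hence with that many messages. Peng, Tang, and Jia [6] recently proved a matching lower bound on gradient calls for randomized algorithms. With local computation, $\Omega(l\Delta/\varepsilon^2)$ rounds are known to be necessary for standard classes of algorithms [7], [8]. The cost of client selection is modeled in [9]. Downlink lower bounds appear in [10], [11] for methods that randomly compress their messages. All these works concern separable objectives. For such objectives and unrestricted messages, the upper bound above rules out a lower bound of order $Kl\Delta/\varepsilon^2$.

In reinforcement learning, Salgia and Chi [12] bound the communication of federated Q-learning when the agents sample independently. Xiong and Singh [13] give upper bounds on communication rounds for interacting cooperative agents. We know of no earlier message lower bound for the coupled consensus problem of [1].

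Our constructions use the chain of hidden directions, the saturating map, and the weight penalty of Carmon et al. [14] in a modified form. We combine them with Shamir's secret sharing [15], its ramp version [16], and its connection to Reed–Solomon codes [17].

### B. Contribution

Write $M=l\Delta/\varepsilon^2$ and $M_c=l_c\Delta/\varepsilon^2$. We prove three results in the oracle model of Section II, for $M$ at least a constant multiple of $\sqrt K$.

- We construct interfering V2X networks that require $\Omega(KM_c)$ downloads when $M_c$ is large. The bound holds for randomized methods whose step count is independent of the dimension and whose number of policy evaluations is polynomial in the network size. For $l_c=l$, it exceeds the optimal separable complexity by a factor $\sqrt K$.
- We show that even interference-free networks require $\Omega(\sqrt K M)$ messages in each direction, for any dimension-independent amount of local work. This is the rate of [6], but it counts messages while local gradient calls are free.
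- We give one algorithm that attains both bounds for every $l_c\in[0,l]$. Thus the downlink gain of client sampling is intact up to $l_c\approx l/\sqrt K$ and is gone at $l_c\approx l$.

### C. Organization

Section II defines the model. Section III states the upper and lower bounds, and Section IV constructs the hard networks. Section V discusses the assumptions and Section VI concludes. The longer proofs are in the appendices.

## II. System Model and Problem Formulation

An *environment* has $K$ agents, a finite horizon, finite sets of states, observations and actions, and a common reward. Its *size* is the sum of the horizon, the cardinalities of these sets, and the largest absolute reward. The environment is known to all parties.

Agent $k$ has a smooth *policy map*, which sends $\theta\in\mathbb R^d$ to a table $\pi_k(\theta)=(\pi_k(a|z;\theta))_{a,z}$ of action probabilities. The gradient of each entry has norm at most a known constant $\Gamma$. As in FL, only agent $k$ can evaluate this map. The expected return is a known polynomial $V$ of the tables. With a known smooth weight penalty $P$, define

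$$
\phi(\Theta)=V\big(\pi_1(\theta_1),\ldots,\pi_K(\theta_K)\big)-\sum_{k}P(\theta_k),\qquad F(\theta)=\frac1K\,\phi(\theta,\ldots,\theta).
$$

The application in [1] has $P=0$, while its convergence analysis treats a general smooth $\phi$.

**Assumption II.1.** For some $l,\Delta>0$ and $l_c\in[0,l]$:

1. $\nabla\phi$ is $l$-Lipschitz;
2. $\sup F-F(0)\le\Delta$;
3. $\phi(\Theta)=\sum_k\phi_k(\theta_k)+\phi_c(\Theta)$, where $\nabla\phi_c$ is $l_c$-Lipschitz.

Part 1 is the smoothness assumption of [1]. Part 3 imposes nothing when $l_c=l$, and it gives ordinary FL when $l_c=0$. A point is *$\varepsilon$-stationary* if $\|\nabla F(\theta)\|\le\varepsilon$.

A *protocol* is run by the agents and a server. They share a random seed and a public board. Each step is one of the following.

- **Evaluation.** An agent $k$ chooses any $\theta$ and receives the exact table $\pi_k(\theta)$ and its Jacobian.
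- **Signal.** A party writes one bit on the board.
- **Upload.** An agent sends an arbitrary message to the server.
- **Download.** The server sends an arbitrary message to one agent.
- **Output.** The server names a point, and the run ends.

The type of a step and the parties involved are determined by the step index, the seed, and the board. Its content may be any measurable function of everything the acting party has seen. A protocol *solves* an instance if its output is $\varepsilon$-stationary with probability at least $2/3$. All counts are worst-case over instances and runs.

The board accounts for everything that agents can learn, or signal to each other, through the environment. To run an episode, the seed supplies the randomness and the agents post their actions. Everyone can then compute the observations and rewards. Sampled policy gradients, local training, and off-policy probing are therefore all covered.

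A *method* assigns a protocol to each choice of the known data. That protocol must solve every instance that satisfies Assumption II.1. The method has *degree $a$* if:

- its number of steps is bounded independently of $d$ and $P$; and
- it makes at most $C'\cdot(\text{size})^a$ evaluations, where $C'$ may depend on $(K,l,l_c,\Delta,\varepsilon,\Gamma)$.

Below, $C$ denotes absolute constants that may change from line to line, and $c_0>0$ is a small absolute constant.

## III. FRL with Client Sampling and Its Limits

### A. The cost of PASM

Let $\theta^j$ be the server model, with $\theta^0=0$, and put $g_k^j=\nabla_{\theta_k}\phi(\theta^j,\ldots,\theta^j)$. Take a common proximal constant $r$ in PASM and eliminate the local models. Starting from zero multipliers $\lambda_k$ and zero second moment $v_c$, the iteration of [1] becomes

$$
\begin{aligned}
\lambda_k^{j+1}&=\frac{r\lambda_k^j+\rho g_k^j}{\rho+r},\qquad
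v_c^{j+1}=\beta v_c^j+\frac{1-\beta}{K}\sum_k\lambda_k^{j+1}\odot\lambda_k^{j+1},\\
\theta^{j+1}&=\theta^j+\frac1\rho\big(\mu^{j+1}-\mu^j+D_j\mu^{j+1}\big).
\end{aligned}\tag{1}
$$

Here $\beta\in(0,1)$, $\mu^j=\frac1K\sum_k\lambda_k^j$, and $D_j=\operatorname{diag}\big(1/(\sqrt{v_c^{j+1}}+\epsilon_0)\big)$.

**Lemma III.1.** Let Assumption II.1 hold, and take $\rho=10l$, $r\in(0,l]$, and $\epsilon_0\in(1/2,1)$. If $\|g_k^j\|_\infty\le1-\epsilon_0$ for all $k$ and $j$, then $\sum_{j\ge0}\|\nabla F(\theta^j)\|^2\le36\,l\Delta$.

The proof is in Appendix A. To obtain exact gradients within our model, the agents upload their tables and the server returns the derivatives of $V$. The server can recover $\nabla F(\theta^j)$ from the multipliers and keep the best iterate. Under the conditions of the lemma and for $M\ge1$, PASM thus needs $O(KM)$ uploads, downloads, and evaluations.

### B. Anchored sampling

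Algorithm 1 combines the recursive estimator of [3]–[5] with occasional synchronization of all agents at an *anchor* $\bar\theta^j$. At the anchor, every agent posts a rounded copy of its table.

Let $\hat g_k^j$ be the gradient that agent $k$ computes from its own evaluation at $\theta^j$ and from the other agents' tables posted for $\bar\theta^j$. The rounding is chosen so that $\hat g_k^j$ is within $\delta=\varepsilon/13$ of $\nabla_{\theta_k}\phi$ at the profile where agent $k$ uses $\theta^j$ and the others use $\bar\theta^j$. Since $V$ is a polynomial, the required precision depends only on the environment, $\Gamma$, and $\varepsilon$.

> **Algorithm 1: Anchored sampling**
>
> Set $\theta^0=0$, $\eta=1/(12l)$, $J=\lceil144M\rceil$, $b=\lceil\sqrt K\rceil$, and $\tau=\lfloor l/l_c\rfloor$, with $\tau=J$ if $l_c=0$. For $j=0,\ldots,J-1$:
>
> 1. If $\tau$ divides $j$, send $\bar\theta^j=\theta^j$ to all agents, who post their rounded tables. Otherwise, keep $\bar\theta^j=\bar\theta^{j-1}$.
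> 2. If $b$ divides $j$, send $\theta^j$ to all agents and collect $v^j=\frac1K\sum_k\hat g_k^j$.
> 3. If $b$ does not divide $j$, draw $b$ agents uniformly with replacement and send them $(\theta^{j-1},\theta^j)$. Set $v^j$ to $v^{j-1}$ plus the sample mean of $\hat g_k^j-\hat g_k^{j-1}$.
> 4. Set $\theta^{j+1}=\theta^j+\eta v^j$.
>
> Output a uniformly chosen $\theta^j$ with $j<J$.

**Theorem III.2.** For $M\ge1$, Algorithm 1 solves every instance satisfying Assumption II.1 and has degree $0$. It uses $O(K+\sqrt K M)$ uploads and $O(K+\sqrt KM+KM_c)$ downloads.

The proof is in Appendix B.

### C. Lower bounds

The next theorem is the main result.

**Theorem III.3.** Let $K\ge5$, $q=\lfloor K/5\rfloor$, and $n=\lfloor c_0M_c\rfloor\ge1$. Let $p>4q$ be a prime with $B:=p^q-1\ge20n$. There are a V2X network of size at most $C'B^2$ and a constant $\Gamma$, with $C'$ and $\Gamma$ depending only on $(K,l_c,\Delta,\varepsilon)$, for which the following holds.

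For all $H,Q\ge1$ and all integers $m\ge C(H+n\log B)$, there is a finite family of instances in dimension $d=nm$ with a common penalty. They satisfy Assumption II.1 and $\|\nabla\phi\|_\infty\le C\varepsilon$. Any protocol that solves all of them within $H$ steps and $Q$ evaluations needs at least

$$
q\left(\frac{n}{3+\log_BQ}-1\right)\tag{2}
$$

downloads.

Theorem III.3 places no separate limit on uploads. The next theorem treats networks without interference.

**Theorem III.4.** Let $K\ge2$ and $n=\lfloor c_0M/\sqrt K\rfloor\ge2$. There are an interference-free V2X network and a constant $\Gamma$ for which the following holds.

For all $H\ge1$ and all multiples $m\ge C(H+K+\log n)$ of $K$, there is a finite family of instances in dimension $d=nm$ with a common penalty. They satisfy Assumption II.1 with $l_c=0$. Any protocol that solves all of them within $H$ steps needs at least $nK/6$ uploads and at least $nK/6$ downloads.

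These theorems are proved in Appendices D and E. Together with Theorem III.2, they determine both complexities.

**Corollary III.5.** Fix $a\ge0$, and let $K\ge2$ and $M\ge2\sqrt K/c_0$. Among methods of degree $a$, the optimal worst-case numbers of messages are

$$
\Theta\Big(\frac{\sqrt K\,l\Delta}{\varepsilon^2}\Big)\ \text{uploads}\qquad\text{and}\qquad
\Theta\Big(\frac{(\sqrt K\,l+Kl_c)\Delta}{\varepsilon^2}\Big)\ \text{downloads}.
$$

The constants depend only on $a$, and Algorithm 1 attains both bounds.

*Proof.* Since $K=O(\sqrt KM)$, Theorem III.2 gives the upper bounds. The step bound $H$ of a method does not depend on $d$ or $P$, so $m$ can be chosen last in both lower-bound theorems. Theorem III.4 then gives $\Omega(\sqrt KM)$ messages in each direction.

If $K<5$ or $c_0M_c<1$, then $KM_c=O(\sqrt KM)$ and the proof is complete. Otherwise, apply Theorem III.3 with $p$ so large that $\log_BQ\le2a+1$. The number $N_D$ of downloads satisfies $N_D+q\ge qn/(2a+4)=\Omega(KM_c)$. Theorem III.4 gives $q=O(N_D)$, so $N_D=\Omega(KM_c)$. ∎

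For small $\varepsilon$, the instances of Theorem III.3 meet the gradient condition of Lemma III.1. Hence, when $l_c=l$, no method of fixed degree improves the download count of PASM by more than a constant factor, even under that condition. In particular, a server that reaches at most $N$ agents per round needs $\Omega(KM/N)$ rounds.

## IV. Hard Instances in V2X Networks

Both networks use the packet-delivery objective of Scenario I in [1], with one time slot and two sub-channels. Each agent selects a sub-channel. Transmit and noise powers equal $1$, and a packet is delivered exactly when its signal-to-interference-plus-noise ratio (SINR) is at least $1$. Each delivered packet adds $R_0$ to the common reward. The cross gains between V2V and V2I links are zero, so the V2I sum rate only adds a constant, which we omit.

### A. A chain of hidden directions

Split $\theta$ into blocks $\theta^{(1)},\ldots,\theta^{(n)}\in\mathbb R^m$. Put $\kappa=2^{-10}$ and

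$$
y_i(\theta)=\frac{\theta^{(i)}}{\sqrt{1+\|\theta^{(i)}\|^2}},\qquad P(\theta)=\kappa\sum_{i=1}^n\Big(\sqrt{1+\|\theta^{(i)}\|^2}-1\Big).
$$

Fix a smooth nondecreasing function $\Psi$ that equals $0$ on $(-\infty,3/4]$ and $1$ on $[7/8,\infty)$.

**Lemma IV.1.** Let $u_1,\ldots,u_n$ be unit vectors. Put $x_i=\langle u_i,y_i\rangle$, $\psi_i=\Psi(x_i)$, and $\psi_0=1$. Then $|x_i|<1$, $\|\nabla x_i\|\le1$, and $\|\nabla^2x_i\|\le6$. Suppose further that

$$
F=\text{const}+\sum_{i=1}^n\chi(\psi_{i-1})(1+x_i)-P,\tag{3}
$$

where $\chi:[0,1]\to[0,1]$ is smooth and nondecreasing with $\chi(1)=1$. Then $\sup F-F(0)\le2n$, and $\|\nabla F(\theta)\|\ge2^{-15}$ whenever $x_n(\theta)\le3/4$.

Both lemmas of this section are proved in Appendix C. We call the hidden directions *keys* and draw them independently and uniformly from $\{\pm m^{-1/2}\}^m$.

### B. A network with interference

An agent can read directions off its own policy Jacobian, so interference alone cannot hide the next key of the chain. We instead offer $B$ candidates for it. The identity of the correct candidate is a secret shared among many agents, and an agent can read its share only after it has received the current key.

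Call agents $1,\ldots,4q$ *gatekeepers* and the others *guides*. Identify the gatekeepers with distinct elements of the field $\mathbb F_p$. For a polynomial $f$ over $\mathbb F_p$ of degree less than $2q$, its *label* $\ell(f)\in\mathbb F_p^q$ is the vector of coefficients of $X^q,\ldots,X^{2q-1}$. Let $\mathbb B=\mathbb F_p^q\setminus\{0\}$, so that $|\mathbb B|=B$.

**Channels.** The state $(i,f,\nu)$ has independent components. The index $i$ is uniform on $\{1,\ldots,n\}$, and $f$ is uniform on the $B(B+1)$ polynomials with a nonzero label. The threshold $\nu\in\{3q+1,\ldots,4q\}$ satisfies

$$
\Pr(\nu\le j)=\gamma(j):=\big(\max\{j-3q,0\}/q\big)^2,\qquad 0\le j\le4q.
$$

All agents observe $(i,f)$, for instance through the V2I gains, which belong to every local observation in [1].

A gatekeeper has direct gain $1$ on both sub-channels and receives no interference, so it always delivers its packet. A guide has direct gain $0$ on sub-channel 2. On sub-channel 1, it has direct gain $1+4q-\nu$ and receives interference with gain $1$ from each gatekeeper. All other cross gains are zero.

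If $j$ gatekeepers use sub-channel 2, a guide on sub-channel 1 has SINR $(1+4q-\nu)/(1+4q-j)$. It therefore succeeds with probability $\gamma(j)$. Set $R_0=2nB(B+1)K/(K-4q)$.

**Hidden data.** Draw a key $u_w$ for every word $w\in\mathbb B^i$ with $1\le i\le n$. Put $x_w=\langle u_w,y_{|w|}\rangle$ and $\psi_w=\Psi(x_w)$. For the empty word, put $\psi_\emptyset=1$.

Draw a uniform word $w^*\in\mathbb B^n$, and let $w_i^*$ be its prefix of length $i$. For every word $w$ of length less than $n$, choose a polynomial $f_w$ as follows.

- If $w=w_i^*$, the label of $f_w$ is letter $i+1$ of $w^*$. For every other word, the label is $0$.
- The $q$ low-order coefficients are uniform and independent of everything else.

**Policies.** Gatekeepers and guides use, respectively,

$$
\pi_k(2\,|\,i,f;\theta)=\sum_{w\in\mathbb B^{i-1}}\psi_w(\theta)\,\mathbf 1\{f_w(k)=f(k)\},\tag{4}
$$

$$
\pi_k(1\,|\,i,f;\theta)=\sum_{w\in\mathbb B^{i-1}}\psi_w(\theta)\,\frac{1+x_{w\ell(f)}(\theta)}2,\tag{5}
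$$

where $w\ell(f)$ denotes concatenation.

Let $\mathcal O$ be the event that $\langle u_w,u_{w'}\rangle\le1/8$ for all distinct words of equal length. On $\mathcal O$ we have $x_w+x_{w'}<3/2$, because $\|u_w+u_{w'}\|\le3/2$ and $\|y_i\|<1$. Thus

$$
\text{at every }\theta,\text{ at most one word of each length has }x_w(\theta)\ge3/4.\tag{6}
$$

In particular, (4) and (5) are probabilities.

**Lemma IV.2.** On $\mathcal O$, the policy gradients $\nabla\pi_k(a|z;\theta)$ have norm at most $C$, and $\|\nabla^2\phi\|\le C$ and $\|\nabla\phi\|_\infty\le C$ everywhere. Moreover, $F$ has the form (3) with $u_i=u_{w_i^*}$.

The constants do not grow with $B$, although there are about $B^2$ channel states per level. The reason is unique decoding: even when the agents use different parameters, at most one polynomial per level affects the potential.

### C. A network without interference

The state $i$ is uniform on $\{1,\ldots,n\}$ and is observed by all agents. Every link has direct gain $1$ on sub-channel 1 and gain $0$ on sub-channel 2. There are no cross gains.

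Draw keys $u_1,\ldots,u_n$ and divide the $m$ coordinates into $K$ equal groups. The *share* $u_{i,k}$ equals $u_i$ on group $k$ and is zero elsewhere, so its norm is $K^{-1/2}$. Set $R_0=4n\sqrt K$ and

$$
\pi_k(1\,|\,i;\theta)=\frac12+\frac{\psi_{i-1}(\theta)\big(1+K\langle u_{i,k},y_i(\theta)\rangle\big)}{4\sqrt K}\in[0,1].\tag{7}
$$

The potential is

$$
\phi(\Theta)=\text{const}+\sum_k\Big[\sum_i\psi_{i-1}(\theta_k)\big(1+K\langle u_{i,k},y_i(\theta_k)\rangle\big)-P(\theta_k)\Big].
$$

It is separable, and $F$ has the form (3) with $\chi(t)=t$. Each block occurs in at most two terms of the inner sum. Lemma IV.1 therefore gives $\|\nabla^2\phi\|\le C\sqrt K$, and the gradients of (7) have norm at most $C$.

### D. Scaling

Let $L_0$ be the Hessian bound of either construction, and let $L$ be the desired smoothness constant. Put $\sigma=2^{16}\varepsilon L_0/L$ and $A=2^{16}\varepsilon\sigma$. Replace $\pi_k(\theta)$ by $\pi_k(\theta/\sigma)$, $R_0$ by $AR_0$, and $P(\theta)$ by $AP(\theta/\sigma)$.

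The new potential is $A\phi(\Theta/\sigma)$. Its gradient is $L$-Lipschitz, and the gradient bound $2^{-15}$ of Lemma IV.1 becomes $2\varepsilon$. Its gap is at most $2nA$, which is at most $\Delta$ whenever

$$
n\le2^{-33}\,\frac{L\Delta}{L_0\varepsilon^2}.
$$

Take $(L,L_0)=(l_c,C)$ for Theorem III.3 and $(L,L_0)=(l,C\sqrt K)$ for Theorem III.4. For small enough $c_0$, this gives Assumption II.1 and the stated bounds on the size, $\Gamma$, and $\|\nabla\phi\|_\infty$. It remains to count, in unscaled coordinates, the messages needed to output a point with $x_n>3/4$.

## V. Discussion

**Some limit on evaluations is necessary.** In Algorithm 1, the anchor downloads serve only to produce the posted tables, which have finitely many possible values. One could run the algorithm for all possible sequences of tables at once, using the same sampled agents and packing all branches into each message. The server then sends every branch's anchors to every agent. The agents identify the true branch by posting their tables in order. This uses $O(K+\sqrt KM)$ downloads at the price of exponentially many evaluations. The step count must also be limited relative to $d$, since otherwise the board could carry the models themselves.

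**Scope.** Downloads count receptions of a message. If a reliable broadcast to all vehicles has unit cost, the upload bound is the relevant one. The hard channel distributions and policy maps are designed for the proofs, and the interfering network has exponentially many states in $K$. The penalty is used to exclude approximate stationary points at very large weights. We make no claim about the particular channel model and neural network simulated in [1], and we have not optimized the constants.

## VI. Conclusion

We determined the worst-case message complexity of the coupled consensus problem behind PASM, for methods of fixed degree in a high-dimensional oracle model. Client sampling reduces the uploads by a factor of order $\sqrt K$, which is optimal. The downloads carry an additional cost of order $Kl_c\Delta/\varepsilon^2$ that is caused by interference. Under joint smoothness alone, sending every model to every vehicle is therefore order-optimal.

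## Appendix A: Proof of Lemma III.1

Each multiplier is a convex combination of zero and past gradients. Hence $\|v_c^j\|_\infty\le(1-\epsilon_0)^2$ and $I\preceq D_j\preceq2I$.

Part 1 of Assumption II.1 gives

$$
\frac1K\sum_k\big\|\nabla_{\theta_k}\phi(\theta,\ldots,\theta)-\nabla_{\theta_k}\phi(\theta',\ldots,\theta')\big\|^2\le l^2\|\theta-\theta'\|^2,\tag{8}
$$

so $\nabla F$ is $l$-Lipschitz. Put $z^j=\theta^j-\mu^j/\rho$. By (1),

$$
z^{j+1}=z^j+\frac{D_j\mu^{j+1}}\rho,\qquad \nabla F(\theta^j)=\Big(1+\frac r\rho\Big)\mu^{j+1}-\frac r\rho\mu^j.\tag{9}
$$

Thus $\nabla F(z^j)$ is within $\|\mu^j\|/5$ of $(1+r/\rho)\mu^{j+1}$. Smoothness now yields

$$
\rho\big(F(z^{j+1})-F(z^j)\big)\ge\tfrac45\|\mu^{j+1}\|^2-\tfrac25\|\mu^j\|\|\mu^{j+1}\|.
$$

Summing, with $z^0=\mu^0=0$, gives $\sum_j\|\mu^j\|^2\le\frac52\rho\Delta=25l\Delta$. By (9) and the triangle inequality in $\ell^2$, we get $\sum_j\|\nabla F(\theta^j)\|^2\le(6/5)^2\cdot25l\Delta=36l\Delta$. ∎

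## Appendix B: Proof of Theorem III.2

All sums over $j$ run from $0$ to $J-1$. Put $S_v=\sum_j\mathbb E\|v^j\|^2$.

**1) Error from the anchor.** The separable part of $\phi$ cancels when we compare $g_k^j$ with the gradient that $\hat g_k^j$ approximates. Compare both gradients of $\phi_c$ with the one at $(\bar\theta^j,\ldots,\bar\theta^j)$. This gives

$$
\Big(\frac1K\sum_k\|\hat g_k^j-g_k^j\|^2\Big)^{1/2}\le e_j:=2l_c\|\theta^j-\bar\theta^j\|+\delta.
$$

The anchor is fewer than $\tau$ steps old, and $l_c\tau\le l$. By the Cauchy–Schwarz inequality,

$$
S_e:=\sum_j\mathbb Ee_j^2\le8l^2\eta^2S_v+2J\delta^2.
$$

**2) Error from sampling.** The vector $v^j-\frac1K\sum_k\hat g_k^j$ vanishes when $b$ divides $j$ and is a martingale between these times. By (8), its increment at time $j$ has conditional second moment at most

$$
\frac3b\big(l^2\eta^2\|v^{j-1}\|^2+e_j^2+e_{j-1}^2\big).
$$

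Each increment affects at most $b$ iterates. Therefore

$$
\sum_j\mathbb E\|v^j-\nabla F(\theta^j)\|^2\le2(3l^2\eta^2S_v+6S_e)+2S_e\le118\,l^2\eta^2S_v+28J\delta^2.
$$

**3) Ascent.** By smoothness,

$$
F(\theta^{j+1})-F(\theta^j)\ge\frac\eta2\Big(\|\nabla F(\theta^j)\|^2+(1-l\eta)\|v^j\|^2-\|v^j-\nabla F(\theta^j)\|^2\Big).
$$

Since $118/144<11/12$, summation gives

$$
\frac1J\sum_j\mathbb E\|\nabla F(\theta^j)\|^2\le\frac{24l\Delta}J+28\delta^2\le\frac{\varepsilon^2}3.
$$

By Markov's inequality, the output is $\varepsilon$-stationary with probability at least $2/3$.

**4) Counts.** Steps 2 and 3 use at most $K\lceil J/b\rceil+bJ=O(K+\sqrt KM)$ messages in each direction. Step 1 adds $K\lceil J/\tau\rceil=O(K+KM_c)$ downloads. Each download leads to at most two evaluations, and the number of posted bits is independent of $d$ and $P$. ∎

## Appendix C: Proofs of Lemmas IV.1 and IV.2

*Proof of Lemma IV.1.* Consider one block, drop its index, and write $s=\sqrt{1+\|\theta^{(i)}\|^2}$. The derivative bounds follow from

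$$
\nabla x=\frac{u-xy}s,\qquad\nabla^2x=\frac{3xyy^\top-uy^\top-yu^\top-xI}{s^2}.
$$

The sum in (3) lies in $[0,2n]$, and $P\ge0=P(0)$. This proves the bound on the gap.

Now suppose $x_n\le3/4$, and take the first $i$ with $x_i<7/8$. Then $\psi_{i-1}=1$, and term $i+1$ of (3), if present, is nondecreasing in $x_i$. Block $i$ of $\nabla F$ is therefore

$$
g=\alpha\,\frac{u-xy}s-\kappa y\qquad\text{for some }\alpha\ge1.
$$

Let $t=\|y\|$. Using $1/s=\sqrt{1-t^2}$, $x^2\le t^2$, and $x<7/8$, we obtain

$$
\langle g,u-y\rangle=\frac\alpha s\big(1-x^2-x(1-t^2)\big)+\kappa(t^2-x)\ge\frac{(1-t^2)^{3/2}}8+\kappa\Big(t^2-\frac78\Big).
$$

If $t^2\ge15/16$, the right side is at least $\kappa/16$. Otherwise it is at least $2^{-9}-\kappa=\kappa$. Since $\|u-y\|\le2$, we conclude that $\|g\|\ge\kappa/32=2^{-15}$. ∎

*Proof of Lemma IV.2.*

**1) The potential.** For $t\in[0,1]^{4q}$, let $G(t)$ be the expectation of $\gamma$ at a sum of independent Bernoulli variables with means $t_k$. The function $G$ is multilinear, and it vanishes if at most $3q$ of the $t_k$ are nonzero. Its partial derivatives are averages of finite differences of $\gamma$, so

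$$
0\le\partial_kG\le2/q,\qquad|\partial_k\partial_{k'}G|\le2/q^2.\tag{10}
$$

Let $G_{i,f}(\Theta)$ be $G$ evaluated at the probabilities (4), and put

$$
W_{i,f}(\Theta)=\frac{2K}{K-4q}\sum_{k>4q}\pi_k(1|i,f;\theta_k).
$$

By the choice of $R_0$,

$$
\phi=\text{const}+\sum_{i}\sum_{f}G_{i,f}W_{i,f}-\sum_kP(\theta_k).
$$

**2) At most one polynomial per level is active.** Fix $\Theta$ and $i$. By (6) and continuity, each agent $k$ has a word $w_k\in\mathbb B^{i-1}$ such that $\psi_w$ vanishes near $\theta_k$ for all other words $w$ of that length. Each policy is thus locally a single term, and its first two derivatives are bounded by $C$.

Near $\Theta$, the function $G_{i,f}$ vanishes unless $f(k)=f_{w_k}(k)$ for more than $3q$ gatekeepers. Two polynomials with this property agree at more than $2q$ points, so they are equal. Hence level $i$ locally consists of at most one product $G_{i,f}W_{i,f}$.

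**3) Derivative bounds.** We have $q\ge K/10$ and $K-4q\ge K/5$. By (10) and the chain rule,

$$
|G_{i,f}|\le1,\qquad\|\nabla G_{i,f}\|\le C/\sqrt K,\qquad\|\nabla^2G_{i,f}\|\le C/K,
$$

$$
|W_{i,f}|\le2K,\qquad\|\nabla W_{i,f}\|\le C\sqrt K,\qquad\|\nabla^2W_{i,f}\|\le C.
$$

The product therefore has Hessian norm at most $C$. By (10), its gradient with respect to any single $\theta_k$ also has norm at most $C$.

Level $i$ involves only blocks $i-1$ and $i$, so levels of equal parity involve disjoint variables. The Hessian of $P$ and each block of $\nabla P$ have norm at most $\kappa$. The bounds on $\nabla^2\phi$ and $\|\nabla\phi\|_\infty$ follow.

**4) The shared model.** Let all agents use $\theta$. At most one word $w$ of length $i-1$ has $\psi_w(\theta)>0$, and level $i$ vanishes if there is none. Otherwise, only $f=f_w$ can be active. If $w\ne w_{i-1}^*$, then $f_w$ has label $0$ and never occurs as a state. If $w=w_{i-1}^*$, level $i$ equals

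$$
K\,\psi_w\,G(\psi_w,\ldots,\psi_w)\,(1+x_{w_i^*}).
$$

This proves (3) with $\chi(t)=tG(t,\ldots,t)$. ∎

## Appendix D: Proof of Theorem III.3

Extend the protocol arbitrarily to evaluation answers that do not come from a valid instance, and force an output whenever a budget would be exceeded. We first show that the board cannot transmit a key.

**Lemma D.1.** Let $Z$ consist of a fixed set of coordinates of a key for block $i$, padded with zeros. Let $\tilde\pi=(\tilde\pi_k)_k$ be random maps such that $Z$ is independent of the pair formed by $\tilde\pi$ and the seed. Call a party *exposed* once it has received either an evaluation answer that differs from the answer under $\tilde\pi$, or a message from an exposed party. In a protocol with at most $H$ steps, the probability that a party not yet exposed evaluates or outputs a point with $\langle Z,y_i(\theta)\rangle>1/25$ is at most $H2^He^{-m/1250}$.

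*Proof.* For each string in $\{0,1\}^H$, run the protocol on $\tilde\pi$ while forcing the successive board bits to follow that string. These runs produce a list of at most $H2^H$ points, and the list is independent of $Z$.

Take a string that extends the true board. The forced run and the true run have the same schedule. By induction on the steps, each unexposed party has the same view in both runs. Every point that such a party chooses is therefore on the list.

For a fixed point, Hoeffding's inequality gives $\Pr(\langle Z,y_i\rangle>t)\le e^{-mt^2/2}$. A union bound completes the proof. ∎

Say that a point *opens* a word $w$ if $x_w>3/4$. A party opens $w$ when it evaluates or outputs such a point. Every point opens the empty word, which also counts as opened at time $0$. At a point that does not open $w$, both $\psi_w$ and $\nabla\psi_w$ vanish.

**1) Keys must be downloaded.** Fix a word $w$ with $|w|\ge2$, and let $w^-$ be $w$ without its last letter. Apply Lemma D.1 with $Z=u_w$, forming $\tilde\pi$ by deleting from (4) and (5) every term that involves $u_w$. A gatekeeper's answer changes only at points that open $w$. A guide's answer changes only at points that open $w$ or $w^-$.

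Let $\mathcal E_1$ be the event that, for every such $w$, no party opens $w$ before being exposed for $w$. Then

$$
\Pr(\mathcal E_1^c)\le nB^nH2^He^{-m/1250},\qquad\Pr(\mathcal O^c)\le nB^{2n}e^{-m/128},
$$

where the second bound is again Hoeffding's inequality. Both are at most $1/10$ for $m\ge C(H+n\log B)$.

On $\mathcal E_1$, the first party exposed for $w$ must be a guide that opens $w^-$. A gatekeeper can first become exposed only through a download. Hence:

- **(a)** If $w$ is opened, then $w^-$ was opened earlier.
- **(b)** Before a gatekeeper opens $w$, it receives a download that comes after the first opening of $w^-$.

**2) Secrets must be decoded.** A word is *decoded* at the step at which the $(q+1)$th distinct gatekeeper opens it. Put $h=1+\lceil\log_BQ\rceil$ and fix $0\le j\le n-h$.

Condition on keys satisfying $\mathcal O$, on the seed, on $w_j^*$, and on the polynomials of all words that do not have prefix $w_j^*$. The remaining letters of $w^*$ are still uniform. Stop the run just before any word with prefix $w_j^*$, including $w_j^*$ itself, is decoded.

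The answers of guides do not depend on the polynomials. An answer of gatekeeper $k$ depends on them only through the values $f_w(k)$ for the words $w$ that it opens. The stopped run is therefore a deterministic function of the values it looks up, and it looks up at most $q$ values of each remaining polynomial.

For any fixed label, the values of $f_w$ at up to $q$ distinct points are independent and uniform. This follows by interpolation, because the $q$ low-order coefficients are uniform. These coefficients are also independent across words. So a possible stopped run that looks up $t$ distinct values of the remaining polynomials has probability $p^{-t}$, whatever the remaining letters of $w^*$ are. The stopped run is thus independent of those letters.

The stopped run contains at most $Q+1$ points. By (6), each opens at most one word of length $j+h$. It therefore opens $w_{j+h}^*$ with probability at most $(Q+1)B^{-h}\le2/B$.

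Let $\mathcal E_2$ be the event that this happens for no $j$. Then $\Pr(\mathcal O\cap\mathcal E_2^c)\le2n/B\le1/10$.

**3) Progress per $q$ downloads.** Work on $\mathcal O\cap\mathcal E_1\cap\mathcal E_2$. Divide the run into phases, each ending with its $q$th download or with the output. Let $j_r$ be the largest $j$ such that $w_j^*$ has been opened by the end of phase $r$, and put $j_0=0$. We claim that

$$
j_r\le j_{r-1}+h+1.\tag{11}
$$

Set $j=j_{r-1}+2$. The claim is immediate if $j+h>n$, so assume $j+h\le n$. Let $w$ be any word with prefix $w_j^*$. Then $w^-$ has prefix $w_{j-1}^*$, which was not opened before phase $r$. By (a), neither was $w^-$.

By (b), every gatekeeper that opens $w$ by the end of phase $r$ has received a download during that phase. There are at most $q$ such gatekeepers, so $w$ is not decoded by then. On $\mathcal E_2$, it follows that $w_{j+h}^*$ is not opened by the end of phase $r$. By (a), no longer prefix of $w^*$ is opened either. This proves (11).

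**4) Conclusion.** By Lemmas IV.1 and IV.2 and Section IV-D, a successful output opens $w_n^*$. A run with $N_D$ downloads has at most $N_D/q+1$ phases. Hence (11) gives

$$
n\le(N_D/q+1)(h+1)\le(N_D/q+1)(3+\log_BQ),
$$

so $N_D$ is at least the quantity in (2).

The required family consists of the instances in $\mathcal O$. If a protocol always uses fewer downloads than (2) on this family, its success probability conditional on $\mathcal O$ is at most $(2/10)/(9/10)<2/3$. It therefore fails to solve some member of the family. ∎

## Appendix E: Proof of Theorem III.4

Say that a point opens level $i$ if $x_i>3/4$. Every point opens level $0$. We track which shares each party *holds* by three rules.

- Agent $k$ acquires $u_{i,k}$ when it opens level $i-1$.
- An agent acquires all shares of level $i$ when it opens level $i$.
- A message passes on all shares held by its sender.

**1) Opening a level requires most of its shares.** Fix $i$ and a set $S$ of at most $K/2$ agents. Apply Lemma D.1 with $Z=\sum_{k\notin S}u_{i,k}$. To form $\tilde\pi$, replace (7) by $1/2$ in state $i$ for $k\notin S$, and in state $i+1$, if it exists, for all $k$.

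Every exposed party holds a share $u_{i,k}$ with $k\notin S$. Outside the exceptional event of the lemma, a party whose shares of level $i$ all belong to $S$ therefore chooses only points with

$$
x_i\le\sqrt{|S|/K}+1/25<3/4.
$$

The union of the exceptional events over $i$ and $S$ has probability at most $n2^KH2^He^{-m/1250}\le1/10$. Outside this union, any party that opens level $i$ already holds more than $K/2$ of its shares.

**2) Uploads.** Consider a successful run outside the exceptional events. By Lemma IV.1, its output opens level $n$. Let $t_i$ be the first time level $i$ is opened, with $t_0=0$.

Before $t_i$, the share $u_{i,k}$ can originate only at agent $k$, and only when that agent opens level $i-1$. Thus $t_0<t_1<\cdots<t_n$. The party that first opens level $i$ holds at least $\lfloor K/2\rfloor$ shares that are not its own. Each of them left its owner in an upload between $t_{i-1}$ and $t_i$. The run therefore has at least $n\lfloor K/2\rfloor\ge nK/6$ uploads.

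**3) Downloads.** For $i\ge2$, more than $K/2$ agents open level $i-1$ before $t_i$. Just before its first such opening, each of them holds at least two shares of level $i-1$. One of these is not its own, so the agent has received a download after $t_{i-2}$.

Hence more than $K/2$ downloads occur between $t_{i-2}$ and $t_i$. Summing over even $i$ gives at least $\lfloor n/2\rfloor K/2\ge nK/6$ downloads.

A protocol that always stays below either bound succeeds with probability at most $1/10$ on average over the keys. It therefore fails to solve some instance. ∎
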